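# The Depth of Bootstrapping: Sharp Worst-Case Exponents for Noised Energy Matching with Pointwise Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-based diffusion samplers need the energy of a Boltzmann distribution after Gaussian noise has been added. Bootstrapped Noised Energy Matching (BNEM) learns it in rounds, regressing each time on Monte Carlo labels computed from a lower noise level. We determine the worst-case trade-off between the number of rounds and their cost for a broad class of such methods on $\mathbb R^d$. In our model, the energy at one positive noise level is known up to a small constant uniform error, labels are computed from values of earlier fits, and each regression is nearly optimal at every input. A round costs $Q$ queries per input. To multiply the noise variance by a fixed $r>1$ in $n=o(d/\log d)$ rounds, the least cost satisfies

$$Q^n=r^{d/2+o(d)}$$

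when each label chooses its queries in advance, and

$$Q^n=\Big(\frac{r}{1+\log r}\Big)^{d/2+o(d)}$$

when it may choose them adaptively. BNEM with a geometric schedule and clipped labels attains the first rate. A new scheme, which alternates particle splitting with regression, attains the second. In both cases, order $d/\log d$ rounds are necessary and sufficient for polynomial cost.

## 1 Introduction

Many tasks in statistical physics and molecular modelling require samples from a density proportional to $\exp(-\mathcal E(x))$, given the energy $\mathcal E$ but no data. A diffusion sampler can produce them once it knows the energies, or scores, of the noised versions of this density. Each noised energy is the logarithm of a $d$-dimensional integral, and computing it is the main obstacle.

Iterated Denoising Energy Matching (Akhound-Sadegh et al., 2024) regresses a network on Monte Carlo estimates of the noised scores. OuYang, Qiang and Hernández-Lobato (2026) regress on energies instead, and introduce BNEM, whose $K$-sample label at one noise level is computed from the network at a slightly lower level. They argue that an ideal chain of $n$ levels acts like a single estimator with $K^n$ samples, and derive approximate bias and variance formulas for large $K$. These formulas do not say how $n$ and $K$ must grow with the dimension. They also leave open whether a better label, such as one using an improved proposal, could shorten the chain.

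We answer both questions in a model that follows their idealization of a fully flexible network trained level by level. Labels may be arbitrary randomized computations on values of earlier fits. Regression is accurate at every input, up to a tolerance for which the method is charged. The task is to pass from an approximately known noised energy to the energy at $r$ times the noise variance, for every target.

Within this model, we contribute the following. The asymptotic statements are for fixed $r$, a small fixed error in the starting energy, and $n=o(d/\log d)$.

- We prove that every method needs $Q^n\ge (r/(1+\log r))^{d/2-o(d)}$. A method whose labels choose their queries in advance needs $Q^n\ge r^{d/2-o(d)}$.
- We prove that BNEM, with a geometric schedule and clipped labels, attains the latter bound. No fixed proposal or rule for combining the samples improves its exponent.
- We construct an adaptive method that attains the former bound. The main step shows that a particle system too small to estimate the energy still improves its own guiding function, by a factor equal to the number of particles up to polynomial losses.

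## 2 Preliminary

Let $\phi_v$ be the density of $\mathcal N(0,vI_d)$. A *target* is a finite measure $\mu$ on $\mathbb R^d$ with total mass $Z>0$, for example $e^{-\mathcal E(x)}dx$. We index the variance exploding process by its variance and write

$$f_v=\mu*\phi_v,\qquad \mathcal E_v=-\log f_v,\qquad p_v=f_v/Z .$$

**Bootstrapped energy estimation.** For $u<v$ we have $f_v=f_u*\phi_{v-u}$. Given a fit $U$ of $\mathcal E_u$, BNEM learns $\mathcal E_v(y)$ by least-squares regression on the label

$$-\log\frac1K\sum_{i=1}^K e^{-U(y_i)},\qquad y_i\sim\mathcal N(y,(v-u)I). \tag{1}$$

We rescale space so that the known level has variance $1$ and the desired level has variance $r>1$. The known level may be a network that has already been trained. It may also be the Boltzmann energy itself, if that distribution is a mixture of Gaussians with a common isotropic covariance. Logarithms are natural, and

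$$a=\log r,\qquad \Lambda=\frac12\log\frac r{1+\log r}=\frac{a-\log(1+a)}2\le\frac{a^2}4 .$$

## 3 Methods

We first define the class of methods. We then give the lower bounds and show that BNEM meets one of them. Finally, we describe the scheme that meets the other. All parameter values are in Appendix A.

### 3.1 Bootstrap schemes

Fix $d$, $r$ and a *base error* $\eta\in(0,1]$. A *scheme* of depth $n$, budget $K\ge1$ and tolerance $\gamma\in(0,1]$ consists of $n$ randomized procedures that do not depend on $\mu$. Procedure $j$ receives an input $z$, queries at most $K$ values of the functions $U_0,\dots,U_{j-1}$, and returns a real label $Y_j(z)$. Inputs lie in $\mathbb R^d$ in round $n$, and in any Borel space in the earlier rounds.

Measurable real functions $U_0,\dots,U_n$ are *admissible fits* for $\mu$ if $\sup|U_0-\mathcal E_1|\le\eta$ and, for all $j\ge1$ and all $z$,

$$\mathbb E\,(U_j(z)-Y_j(z))^2\le(1+\gamma)\min_u\mathbb E\,(u-Y_j(z))^2+\gamma . \tag{2}$$

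For square-integrable labels, this says that $|U_j(z)-\mathbb EY_j(z)|^2\le\gamma(1+\operatorname{Var}Y_j(z))$. For other labels it is vacuous.

The scheme is *accurate* if, for every target and all admissible fits, there is a constant $c_0$ such that

$$\mathbb P_{x\sim p_r}\big(|U_n(x)-\mathcal E_r(x)-c_0|>0.1\big)\le0.1 . \tag{3}$$

The constant is allowed because shifting an energy does not change its distribution.

**Cost.** The *cost* of a scheme is $Q=K/\gamma$. An average of $1/\gamma$ independent labels has mean squared error $\gamma\operatorname{Var}Y_j(z)$, so $Q$ measures the queries behind one fitted value. The tolerance has to be charged. If $\gamma=0$ were free, regression on a single sample of $e^{-U_0(y)}$ would compute the whole Gaussian integral. In both of our upper bounds, $1/\gamma$ is polynomial in the parameters.

### 3.2 Oblivious labels vs. adaptive labels

A scheme is *oblivious* if each label chooses all its queries from $z$ and its random coins, before seeing any answer. This covers (1), fixed importance proposals, correlated samples, and labels that use several earlier levels. We ask two questions.

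- **(Q1)** *Can another oblivious label improve on BNEM?*
- **(Q2)** *How much more can an adaptive label gain?*

The first proposition limits both kinds of improvement.

> **Proposition 1.** Consider an accurate scheme of depth $n$ and cost $Q$, with base error $\eta\in(0,1]$.
>
> (a) We have
> $$n\log(4Q)\ \ge\ d\Lambda-2a\sqrt d-\log(256/\eta).$$
>
> (b) If the scheme is oblivious and $d\ge64$, then
> $$n\log(4Q)\ \ge\ \frac{(d-1)a}2-4\sqrt d-\sqrt{2d\log(100/\eta)}-\log5 .$$

The proof is in Appendix B. We hide mass that changes $\mathcal E_r$ at typical points but is visible in $U_0$ with exponentially small probability. A round of regression multiplies this probability by at most $4Q$. Part (a) hides random atoms under a flat background. Part (b) uses a mixture of only three components, in which one atom lies under a Gaussian with the same centre.

For the converse to (b), let *clipped BNEM* be the scheme that applies (1) along the variances $1,r^{1/n},\dots,r$ and clips the label at $y$ to $[U_0(y)-D,U_0(y)+D]$. It is oblivious.

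> **Proposition 2.** Let $n\ge1$, $\eta\le\delta\le1/20$ and $\omega=\log(drn/\delta)$. With the parameters of Appendix A, clipped BNEM satisfies
> $$\int\big|e^{-U_n}-e^{-\mathcal E_r}\big|\,dx\le18\,\delta Z \tag{4}$$
> for every target and all admissible fits. For an absolute constant $C$, its cost obeys
> $$n\log Q\le\frac{da}2+C\big(\sqrt{adn\omega}+n\omega\big).$$

The proof is in Appendices C and D. For $\delta=10^{-4}$, (4) implies (3) with $c_0=0$ by Markov's inequality. The answer to (Q1) is therefore no, as far as the leading exponent is concerned.

### 3.3 Improvement with branching energy estimation

The exponent in Proposition 1(a) indicates what an adaptive label should do. Follow a typical denoising path from variance $r$ down to variance $v$. At its current position, $f_v$ exceeds its starting value by a factor of at most about $(r/v)^{d/2}$. It also exceeds the known function $f_1$ by a factor of at most about $(e^{v-1}/v)^{d/2}$.

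The first factor is the price of following the path with unguided particles. The second is the price of using $f_1$ as a guide. They cross at $v=1+\log r$, where both equal $e^{d\Lambda}$. An estimator that splits promising particles and never discards any can pay the smaller price at every $v$.

Take a grid $v_k=r^{1-k/m}$ for $0\le k\le m$, so that larger $k$ means less noise. Write $h=e^{-U_0}$.

> **Algorithm 1: Branching energy estimator.**
>
> *Input:* a point $y$, a level $k$, positive guides $g_k,\dots,g_m$ with $g_m=h$, and an integer $N$.
>
> 1. Place $N$ particles at $y$, each of weight $1/N$.
> 2. For $l=k,\dots,m$, with current positions $y_i$ and weights $w_i$:
>    - Compute $F_l=\sum_iw_ig_l(y_i)$.
>    - If $l<m$, replace particle $i$ by $n_i=\lceil Nw_ig_l(y_i)/F_l\rceil$ children of weight $w_i/n_i$. Move each child by an independent $\mathcal N(0,(v_l-v_{l+1})I)$ step.
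> 3. Return $F_k,\dots,F_m$.

**Bootstrapping the guides.** *Branching BNEM* starts with all guides equal to $h$. In each round $j<n$, it runs Algorithm 1 from the input $(y,k)$, where $k<m$, and regresses on

$$-\log\frac1{m-k+1}\sum_{l=k}^mF_l . \tag{5}$$

The next guides are $g_k=e^{-U_j(\cdot,k)}$ for $k<m$, and $g_m=h$. Round $n$ runs Algorithm 1 from $(x,0)$ and regresses on $-\log F_m$. All labels are clipped as before. Each intermediate round thus updates all noise levels at once.

The average over horizons in (5) is what makes a small particle system useful. We show that, with high probability, either the particles carry the relevant mass all the way to level $m$, or some intermediate $F_l$ becomes large. Both outcomes yield a better guide.

> **Proposition 3.** Under the assumptions of Proposition 2 and with the parameters of Appendix A, branching BNEM satisfies (4) for every target and all admissible fits. For an absolute constant $C$, its cost obeys
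> $$n\log Q\le d\Lambda+C\big(a\sqrt{d\omega}+(n+a)\omega\big).$$

Together with Proposition 1, this answers (Q2).

> **Corollary 4.** Suppose that $\eta\le10^{-4}$ and $\log(1/\eta)=o(d)$. Let $Q_{\rm ad}$ be the infimum of the costs of accurate schemes of depth $n$. Let $Q_{\rm ob}$ be the same infimum over oblivious schemes.
>
> (i) For fixed $r>1$ and $1\le n=o(d/\log d)$,
> $$Q_{\rm ob}^{\,n}=r^{d/2+o(d)},\qquad Q_{\rm ad}^{\,n}=\Big(\frac r{1+\log r}\Big)^{d/2+o(d)} .$$
>
> (ii) For fixed $r>1$, every accurate scheme of cost $d^{O(1)}$ has depth $\Omega(d/\log d)$. Clipped BNEM is accurate at cost $d^{O(1)}$ and depth $\lceil d/\log d\rceil$.
>
> (iii) For fixed $\eta$ and $\log r=\sqrt{(\log d)/d}$, one adaptive round of cost $d^{O(1)}$ suffices. Every accurate oblivious scheme of cost $d^{O(1)}$ has depth $\Omega(\sqrt{d/\log d})$.

Proposition 3 and Corollary 4 are proved in Appendix E. In the regime of (i), adaptivity divides the depth at a given cost by $a/(2\Lambda)$. This factor is about $4.2$ for $r=2$ and about $1.65$ for $r=64$. It tends to $1$ as $r\to\infty$, so clipped BNEM is nearly optimal among all schemes when the noise range is wide.

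## 4 Related works

**Monte Carlo labels for diffusion samplers.** The label (1), the level-by-level idealization and the comparison with $K^n$ samples are due to OuYang et al. (2026). Huang et al. (2024) estimate scores recursively across noise levels, assuming smoothness along the whole noising process. The sample size needed by one importance sampling step is characterized by Chatterjee and Diaconis (2018). We know of no earlier matching bounds on the number of regression rounds.

**Query lower bounds.** Lee, Risteski and Ge (2018) and He and Zhang (2025) prove exponential lower bounds for sampling by hiding mass in a small region. He and Zhang treat smooth energies with bounded second moment, and their bounds match up to a constant factor in the exponent. Their lower bound places a bump on a plateau. It already involves a ratio divided by its logarithm, raised to the power $(d-1)/2$, and is the closest precedent for Proposition 1(a). Our task and target class differ from theirs, and we obtain the exact leading exponent together with its dependence on depth. Xun and Price (2026) use random planted sets to prove lower bounds when scores at all noise levels are already available.

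Our lower bound also uses two classical ideas. One is soft covering by a random codebook (Wyner, 1975), here at the critical density of Poltyrev (1994). The other is a tolerant expectation oracle, as in the statistical query model (Kearns, 1998; Feldman, 2017).

**Particle methods with learned guides.** Particle splitting goes back to Kahn and Harris (1951), and averaging over horizons to Sutton (1988). Guarniero et al. (2017) and Heng et al. (2020) alternate particle filtering with regression of a guide. Golowich et al. (2026) prove that sequential Monte Carlo succeeds once the number of particles exceeds, by polynomial factors, the product of the guide's coverage ratio and a one-step coverage ratio. The analysis of our last round is of this type. Our earlier rounds work with far fewer particles, and Lemma 11 quantifies the progress that they make.

## 5 Conclusion

In the pointwise regression model, the worst-case power of bootstrapping is governed to leading order by $n\log Q$. For a fixed noise ratio and $n=o(d/\log d)$, oblivious labels need this product to reach $\frac d2\log r$, which clipped BNEM achieves. Adaptive labels save $\frac d2\log(1+\log r)+o(d)$, and they cannot save more.

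**Limitations and future work.** The results are theoretical and concern energies; we do not analyze their gradients or the resulting sampler. The upper bounds assume (2) at every input and do not bound the network size or the total amount of training data. The lower bounds use worst-case targets and worst-case fits within the tolerance, so they do not exclude gains from structure or inductive bias. Our labels query function values only, and do not see the clean replay-buffer sample from which a training point was generated. It would be interesting to know how much depth that sample can save.

# Appendix

We use two standard inequalities. For $u>0$, Laurent and Massart (2000, Lemma 1) give

$$\mathbb P(\chi_d^2>d+2\sqrt{du}+2u)\le e^{-u},\qquad \mathbb P(\chi_d^2<d-2\sqrt{du})\le e^{-u}. \tag{6}$$

If $S$ is a sum of independent variables in $[0,b]$ and $\mathbb ES\ge M$, the Chernoff bound gives

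$$\mathbb P\big(S<(1-\xi)M\big)\le\exp\big(-\xi^2M/(2b)\big),\qquad 0<\xi<1. \tag{7}$$

## A Details of the two schemes

Take $m=n$ for clipped BNEM and $m=n+\lceil ad\rceil$ for branching BNEM. In both cases, set

$$v_k=r^{1-k/m},\quad \xi=\frac\delta m,\quad \ell=\log\frac{9m}{\delta^2},\quad D=r(d+2\ell),\quad \gamma=\frac{\xi^2}{1+D^2},$$

$$\log L=\frac{ad}{2m}+2\sqrt{\frac{ad\ell}m}+3\ell,\qquad \log H=d\Lambda+2a\sqrt{d\ell}+(2+a)\ell .$$

Note that $e^{-D}\le\xi$. For a point $y$ at level $k$, the symbol $y'$ denotes a draw from $\mathcal N(y,(v_k-v_{k+1})I)$.

Every label at a point $y$ is obtained from a positive statistic $F$. We clip $F$ to $[e^{-D}h(y),e^Dh(y)]$ and take the negative logarithm.

**Clipped BNEM.** Put $g_k=e^{-U_{n-k}}$, so that $g_m=h$. The statistic used to fit $g_k(y)$ is the average of $N$ independent copies of $g_{k+1}(y')$, where

$$N=\lceil2L\xi^{-2}\log(2D/\xi)\rceil,\qquad K=N+1 .$$

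**Branching BNEM.** The statistic is the average in (5) before round $n$, and $F_m$ in round $n$. We take

$$\Gamma=256\,mD\xi^{-2}H^{1/n},\qquad N=\lceil4L\Gamma\xi^{-2}\log(4mD/\xi)\rceil,\qquad K=N(m+1)^2 .$$

Each splitting step adds at most $N$ particles, because the numbers $Nw_ig_l(y_i)/F_l$ sum to $N$. Hence $K$ covers all queries, including the one used for clipping.

## B Proof of Proposition 1

### B.1 Hiding mass from a scheme

**Lemma 5.** *For every law $P_0$ on $\mathbb R$ there is a number $T(P_0)$ with the following property. If $P$ has mean $\bar u$, finite variance $\sigma^2$ and $\mathrm{TV}(P,P_0)\le\gamma/4$, then $|T(P_0)-\bar u|^2\le\gamma\sigma^2$.*

***Proof.*** Put $t=\gamma/4\le1/4$. Let $q_0$ and $q$ be the quantile functions of $P_0$ and $P$, and define the trimmed mean

$$T(P_0)=\frac1{1-2t}\int_t^{1-t}q_0(u)\,du .$$

The distribution functions differ by at most $t$, so $q_0(u)\le q(u+t)$. By Cauchy–Schwarz,

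$$T(P_0)-\bar u\le\frac1{1-2t}\int_0^1(q-\bar u)\big(\mathbf 1_{[2t,1]}-(1-2t)\big)\,du\le\sigma\sqrt{\frac{2t}{1-2t}}\le\sigma\sqrt\gamma .$$

The lower bound is symmetric. ∎

Consider two targets $\mu^0$ and $\mu^1=\mu^0+\kappa$, where $\kappa$ is a finite positive measure. Superscripts refer to these targets. Write $\kappa_v=\kappa*\phi_v$, and call $y$ *visible* if $\kappa_1(y)>\eta f^0_1(y)$.

**Lemma 6.** *For a given scheme, one can assign admissible fits $(U_j^0)$ and $(U_j^1)$ to every pair $(\mu^0,\kappa)$ so that the following holds. Let the pair be random, with $\mathbb P(y\text{ is visible})\le\pi$ for every $y$. If $\mu^0$ is non-random or the scheme is oblivious, then*

$$\mathbb P\big(U^0_j(z)\ne U_j^1(z)\big)\le(4Q)^j\pi\qquad\text{for all }j,z .$$

***Proof.*** Set $U_0^0=\mathcal E_1^0$. Let $U^1_0$ equal $\mathcal E_1^1$ at visible points and $\mathcal E_1^0$ elsewhere. Its error is at most $\log(1+\eta)\le\eta$, and the claim holds for $j=0$.

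Suppose the fits before round $j$ are defined. Let $P_z^i$ be the law of the label for target $i$, and set $U_j^0(z)=T(P_z^0)$. Let $s(z)$ be the probability, over the label's coins, that the run for target $0$ makes a query at which the two sets of fits differ. Using the same coins in both runs shows that $\mathrm{TV}(P^0_z,P^1_z)\le s(z)$.

Set $U_j^1(z)=U^0_j(z)$ if $s(z)\le\gamma/4$, and $U_j^1(z)=T(P_z^1)$ otherwise. These definitions are measurable, and Lemma 5 shows that they are admissible.

The fits for target $0$ depend only on $\mu^0$. Under either hypothesis, the queries of the run for target $0$ are therefore independent of the random pair. Induction and a union bound give $\mathbb E\,s(z)\le K(4Q)^{j-1}\pi$. Markov's inequality then gives $\mathbb P(s(z)>\gamma/4)\le(4Q)^j\pi$. ∎

**A two-point test.** Use these fits, and put $\rho=f_r^1/f_r^0$. For points $x,x'$, let $\mathcal M^i$ be the event that the values of $U_n^i-\mathcal E^i_r$ at $x$ and $x'$ differ by more than $0.2$. On this event, one of the two points lies in the exceptional set of (3), whose $f_r^i$-mass is at most $0.1Z^i$.

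If neither event occurs and $U_n^0=U_n^1$ at both points, then $\log\rho(x)-\log\rho(x')\le0.4$. Since $\log(3/2)>0.405$, at least one of the following always holds:

$$\mathcal M^0,\quad \mathcal M^1,\quad \rho(x)<\tfrac32,\quad \log\rho(x')>0.005,\quad U_n^0\ne U_n^1\text{ at }x\text{ or at }x'. \tag{8}$$

Below, $B$ is the ball of radius $R$ about the origin and $|B|$ is its volume. The notation $o(1)$ refers to $R\to\infty$ with all other parameters fixed.

### B.2 Proof of part (a)

Let $B'$ be the concentric ball of radius $R'=2^{1/d}R$, and let $\mu^0$ be Lebesgue measure on $B'$. Take a Poisson process $\{c_i\}$ of intensity $\lambda$ on $B$, and set

$$\kappa=\lambda^{-1}\sum_i\delta_{c_i},\qquad \lambda=32\,e^{2\sqrt d-d/2}\,\phi_r(0).$$

**The atoms are rarely visible.** Let $R_1=(R+R')/2$. For large $R$ and $|y|\le R_1$, we have $f_1^0(y)\ge1/2$. Put $\alpha=1/(1+a)$. Markov's inequality and subadditivity of $t\mapsto t^\alpha$ give

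$$\mathbb P(y\text{ is visible})\le(2/\eta)^\alpha\lambda^{1-\alpha}\int\phi_1^\alpha=(2/\eta)^\alpha\big(\lambda\phi_1(0)^{-1}\big)^{1-\alpha}\alpha^{-d/2}.$$

Here $\lambda\phi_1(0)^{-1}=32e^{2\sqrt d-(1+a)d/2}$ and $1-\alpha=a/(1+a)$. The bound is therefore at most

$$\pi:=32\,\eta^{-1}e^{2a\sqrt d-d\Lambda}.$$

For $|y|>R_1$, bound $f_1^0(y)$ from below by the contribution of the unit ball centred at $R_1y/|y|$. For large $R$ this gives

$$\frac{\mathbb E\kappa_1(y)}{f_1^0(y)}\le R^d\,\frac{e^{-(|y|-R)^2/2}}{e^{-(|y|-R_1+1)^2/2}}\le R^de^{-(R_1-R-1)^2/2}=o(1).$$

By Markov's inequality, the bound $\pi$ thus holds for all $y$ once $R$ is large.

**The atoms change the energy at level $r$.** Draw $x$ uniformly from $B$ and $x'$ uniformly from $B'\setminus B$, independently of the atoms. In the sum $\kappa_r(x)=\sum_i\phi_r(x-c_i)/\lambda$, keep only the terms with $|x-c_i|^2\ge r(d-4\sqrt d)$. Each kept term is at most $1/32$, so the truncated Poisson sum has variance at most $1/32$ given $x$.

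With probability $1-o(1)$, the point $x$ is at distance at least $\sqrt R$ from the boundary of $B$. The truncated sum then has mean

$$\mathbb P(\chi_d^2\ge d-4\sqrt d)-o(1)\ge7/8-o(1).$$

Since $f_r^0\le1$, Chebyshev's inequality yields

$$\mathbb P(\rho(x)<3/2)\le\mathbb P(\kappa_r(x)<1/2)\le2/9+o(1).$$

At the other point, $\mathbb E\kappa_r(x')\to0$ and $f^0_r(x')\to1$ in probability. Hence $\rho(x')\to1$ in probability.

**Conclusion.** The densities of $x$ and $x'$ sum to $\mathbf 1_{B'}/|B|$. This function is within $o(1)$ in $L^1$ of $f_r^0/|B|$, which is at most $f_r^i/|B|$ for both $i$. As $Z^0=2|B|$ and $\mathbb EZ^1=3|B|$, we obtain

$$\mathbb P(\mathcal M^0)\le0.2+o(1),\qquad \mathbb P(\mathcal M^1)\le0.3+o(1).$$

By (8) and Lemma 6,

$$1\le0.5+2/9+2(4Q)^n\pi+o(1).$$

Thus $(4Q)^n\pi\ge1/8$, which is part (a). ∎

### B.3 Proof of part (b)

Put $\beta=\sqrt{2\log(100/\eta)/d}$. Draw $c$ uniformly from $B$, and set

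$$\mu^0=\mathcal N(c,\beta I)+100\,\delta_c+100\,\delta_0,\qquad \kappa=100\,\delta_c .$$

A visible point $y$ satisfies $100\phi_1(y-c)>\eta\phi_{1+\beta}(y-c)$. Taking logarithms,

$$\frac{\beta}{1+\beta}|y-c|^2<d\log(1+\beta)+d\beta^2\le d\beta(1+\beta),$$

so $|y-c|<(1+\beta)\sqrt d$.

Given $c$, draw $x\sim\mathcal N(c,rI)$ and $x'\sim\mathcal N(0,rI)$ independently. Put $S=|x-c|$. Let $\mathcal G$ be the event that $S^2\ge r(d-4\sqrt d)$ and that the sphere of radius $S$ about $x$ lies in $B$. By (6), $\mathbb P(\mathcal G^c)\le e^{-4}+o(1)$.

Condition on $(x,x',S)$ in $\mathcal G$. Then $c$ is uniform on that sphere. A ball of radius $b$ covers at most a fraction $(b/S)^{d-1}$ of the sphere, because surface area is monotone under inclusion of convex bodies. Each $y$ is therefore visible with conditional probability at most

$$\Big(\frac{(1+\beta)^2}{r(1-4/\sqrt d)}\Big)^{(d-1)/2}\le r^{-(d-1)/2}e^{\beta d+4\sqrt d}=:\pi ,$$

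where we used $d\ge64$. The fits of Lemma 6 depend only on $c$, so the lemma applies to this conditional law. It follows that $\mathcal G$ and the last event of (8) occur together with probability at most $2(4Q)^n\pi$.

Given $c$, the densities of $x$ and $x'$ sum to at most $f_r^i/100$. Since $Z^0=201$ and $Z^1=301$, we have $\mathbb P(\mathcal M^0)+\mathbb P(\mathcal M^1)\le0.502$.

Next, $\rho(x)\ge3/2$ unless $\phi_{r+\beta}(x-c)>50\phi_r(x-c)$ or $2\phi_r(x)>\phi_r(x-c)$. The first event has probability at most $0.02$ by Markov's inequality, and the second has probability $o(1)$. Finally, $\rho(x')\to1$ in probability.

Now (8) gives

$$1\le0.502+0.02+e^{-4}+2(4Q)^n\pi+o(1).$$

Hence $(4Q)^n\pi\ge1/5$, which is part (b). ∎

## C Tools for the upper bounds

Throughout the remaining appendices, $\eta\le\delta\le1/20$ and the parameters are those of Appendix A.

### C.1 Typical denoising paths

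Let $W\sim\mu/Z$, and let $X(v)=W+B_v$ for an independent standard Brownian motion $(B_v)$. The sequence $X_k=X(v_k)$ is a Markov chain with $X_0\sim p_r$ and transition density

$$\phi_{v_k-v_{k+1}}(y'-y)\,f_{v_{k+1}}(y')/f_{v_k}(y). \tag{9}$$

**Lemma 7.** *Let $1\le v\le w$. The inequalities*

$$\log\frac{f_v(X(v))}{f_w(X(w))}\le\frac d2\log\frac wv+2\sqrt{d\ell\log\frac wv}+2\ell, \tag{10}$$

$$\log\frac{f_v(X(v))}{f_1(X(v))}\le\frac d2(v-1-\log v)+(v-1)(\sqrt{d\ell}+\ell)+\ell \tag{11}$$

*fail with probability at most $3e^{-\ell}$ and $2e^{-\ell}$, respectively.*

***Proof.*** Write

$$\frac{f_v(X(v))}{f_w(X(w))}=\frac{\phi_v(B_v)}{\phi_w(B_w)}\cdot\frac{\phi_w(X(w)-W)/f_w(X(w))}{\phi_v(X(v)-W)/f_v(X(v))}.$$

Given $(X(v),X(w))$, the denominator of the last factor is the conditional density of $W$ with respect to $\mu$. Its numerator is also a probability density with respect to $\mu$. This factor therefore has mean $1$, and it exceeds $e^\ell$ with probability at most $e^{-\ell}$.

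The logarithm of the first factor is

$$\frac d2\log\frac wv+\frac12\Big(\frac{|B_w|^2}w-\frac{|B_v|^2}v\Big).$$

The Gaussian vectors $B_w/\sqrt w\pm B_v/\sqrt v$ are independent, with coordinate variances $2(1\pm\sqrt{v/w})$. The second term is half their inner product. It therefore has the law of $\frac12\sqrt{1-v/w}\,(S_1-S_2)$, where $S_1,S_2$ are independent $\chi_d^2$ variables. Applying (6) and $1-v/w\le\min\{1,\log(w/v)\}$ proves (10).

For (11), use the same factorization with $(w,X(w))$ replaced by $(1,X(v))$. The last factor again has mean $1$. The first becomes $\phi_v(B_v)/\phi_1(B_v)$, whose logarithm is $-\frac d2\log v+\frac{v-1}2\chi_d^2$. Apply (6). ∎

The next lemma turns these probabilistic bounds into inequalities that hold at every point. The functions it constructs are used only in the analysis.

**Lemma 8.** *For all $x$ outside a set of $p_r$-probability at most $\delta$, the following holds with $\tau=f_r(x)$. There are functions $\psi_0,\dots,\psi_m\ge0$ such that $\psi_m\le h$, $\psi_0(x)\ge(1-2\delta)\tau$, and, for all $y$,*

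$$\psi_k(y)\le\mathbb E\min\{\psi_{k+1}(y'),L\psi_k(y)\}\qquad(k<m), \tag{12}$$

$$\psi_k(y)\le H\max\{\tau,h(y)\},\qquad \psi_k(y)\le e^Dh(y)\qquad(k\le m). \tag{13}$$

***Proof.*** Write $V_k=f_{v_k}$. Call a step from $y$ at level $k$ to $y'$ *tame* if $V_{k+1}(y')\le e^{-\ell}LV_k(y)$. Given $x$, call $y$ *good* at level $k$ if

$$V_k(y)\le H\max\{\tau,f_1(y)\}\quad\text{and}\quad V_k(y)\le e^Df_1(y).$$

We first check these properties along the chain, with $x=X_0$. By (10), each step is tame except with probability $3e^{-\ell}$. For the first condition of goodness there are two cases.

- If $v_k\ge1+a$, use (10) with $w=r$, noting that $\log(r/v_k)\le2\Lambda\le a^2$.
- If $v_k<1+a$, use (11), noting that $v_k-1-\log v_k\le2\Lambda$.

The second condition follows from (11) and $\sqrt{d\ell}\le(d+\ell)/2$. Thus $X_k$ is good except with probability $5e^{-\ell}$.

Now fix $x$. Put $\theta_m=f_1$, and define backwards

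$$A_k(y)=\mathbb E\big[\theta_{k+1}(y')\mathbf 1\{\text{the step is tame}\}\big].$$

Set $\theta_k(y)=A_k(y)$ if $y$ is good and $A_k(y)\ge e^{-\ell}V_k(y)$, and $\theta_k(y)=0$ otherwise. By induction, $\theta_k\le A_k\le V_k$. If $\theta_k(y)>0$, every tame step has

$$\theta_{k+1}(y')\le e^{-\ell}LV_k(y)\le L\theta_k(y).$$

Hence the functions $\theta_k$ satisfy (12).

Let $e_k=1-\theta_k/V_k\in[0,1]$, so that $e_m=0$. By (9),

$$e_k(y)\le e^{-\ell}+\mathbf 1\{y\text{ is not good}\}+\mathbb E\big[\mathbf 1\{\text{the step is not tame}\}+e_{k+1}(X_{k+1})\,\big|\,X_k=y\big].$$

Iterate this inequality given $X_0=x$, and then average over $x$. The result is $\mathbb E\,e_0(X_0)\le9me^{-\ell}=\delta^2$. Therefore $\theta_0(x)\ge(1-\delta)\tau$ outside a set of probability at most $\delta$. Since $h\ge e^{-\eta}f_1$, the functions $\psi_k=e^{-\eta}\theta_k$ have all the stated properties. ∎

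### C.2 Regression on clipped labels

**Lemma 9.** *Let $U$ be an admissible fitted value for the clipped label formed from a statistic $F$ at $y$, and put $g=e^{-U}$.*

*(i) We have $g\le e^\xi(\mathbb EF+\xi h(y))$.*

*(ii) If $0<b\le e^Dh(y)$ and $\mathbb P(F<b)\le\xi/(2D)$, then $g\ge e^{-2\xi}b$.*

***Proof.*** Let $\tilde F$ be the clipped statistic. The label lies in an interval of length $2D$, so its variance is at most $D^2$. Condition (2) then gives $|\log g-\mathbb E\log\tilde F|\le\xi$.

Part (i) follows from Jensen's inequality and $\tilde F\le F+e^{-D}h(y)$. For part (ii), we have $\tilde F\ge b$ whenever $F\ge b$, and $\tilde F\ge e^{-2D}b$ always. Hence $\mathbb E\log\tilde F\ge\log b-\xi$. ∎

In both schemes, $\mathbb EF$ is, as a function of $y$, an average of Gaussian convolutions of earlier functions $e^{-U}$. For Algorithm 1 this holds because splitting preserves the weighted empirical measure, so

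$$\mathbb EF_l=(g_l*\phi_{v_k-v_l})(y), \tag{14}$$

with no convolution when $l=k$. By Lemma 9(i) and induction, each function $g$ fitted in round $j\le n\le m$ satisfies

$$\int g\le e^{2\xi j}\int h\le e^{3\delta}Z\le(1+4\delta)Z . \tag{15}$$

Since $|g-f_r|=(g-f_r)+2(f_r-g)_+$, the bound (4) will follow once we prove

$$\int\big(f_r-e^{-U_n}\big)_+\le7\delta Z. \tag{16}$$

## D Proof of Proposition 2

Fix $x$ and $\psi$ as in Lemma 8. We show by backward induction that

$$g_k\ge e^{-4\xi(m-k)}\psi_k\quad\text{everywhere}.$$

This holds for $k=m$. Let $k<m$, and fix $y$ with $\psi_k(y)>0$.

The variable $\min\{\psi_{k+1}(y'),L\psi_k(y)\}$ lies in $[0,L\psi_k(y)]$. By (12), its mean is at least $\psi_k(y)$. The induction hypothesis and (7) therefore give

$$\mathbb P\Big(F<(1-\xi)e^{-4\xi(m-k-1)}\psi_k(y)\Big)\le e^{-\xi^2N/(2L)}\le\frac\xi{2D}.$$

The threshold is at most $e^Dh(y)$ by (13). Lemma 9(ii) and $1-\xi\ge e^{-2\xi}$ complete the induction.

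Consequently,

$$e^{-U_n(x)}=g_0(x)\ge e^{-4\delta}(1-2\delta)f_r(x)\ge(1-6\delta)f_r(x)$$

outside a set of $p_r$-probability at most $\delta$. This proves (16), and hence (4).

Finally, $\ell=O(\omega)$ and $\log Q=\log L+O(\omega)$. Substituting the value of $L$ with $m=n$ gives the cost bound. ∎

## E Proof of Proposition 3 and Corollary 4

Fix $x$, $\tau$ and $\psi$ as in Lemma 8. Say that guides $g_0,\dots,g_m$, with $g_m=h$, have *deficit at most $J$* if

$$\psi_l(y)\le J\max\{\tau,g_l(y)\}\qquad\text{for all }l,y .$$

By (13), the initial guides have deficit at most $H$. The scheme itself does not use $\tau$ or $\psi$.

### E.1 One run of the estimator

**Lemma 10.** *Run Algorithm 1 from $(y,k)$ with guides of deficit at most $J$. If $\tau\le A\le\Gamma\psi_k(y)/J$, then*

$$\mathbb P\Big(\max_lF_l\le A\ \text{ and }\ F_m<(1-\delta)\psi_k(y)\Big)\le\frac\xi{4D}.$$

***Proof.*** Let $M_l=\sum_iw_i\psi_l(y_i)$, where the sum is over the particles at level $l$. Then $M_k=\psi_k(y)$ and $M_m\le F_m$.

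Since $(1-\xi)^m\ge1-\delta$, on the stated event there is a first level $l<m$ with $M_{l+1}<(1-\xi)M_l$. At this level,

$$M_l\ge\psi_k(y)/2\qquad\text{and}\qquad F_l\le A .$$

Fix $l$, and condition on any history up to level $l$ with these two properties. A child of the particle at $y_i$ has a weight $w$ satisfying both $w\le1/N$ and $wg_l(y_i)\le F_l/N$. Therefore

$$w\psi_l(y_i)\le J\max\{w\tau,wg_l(y_i)\}\le JA/N .$$

If this child moves to $y'$, it contributes at least $w\min\{\psi_{l+1}(y'),L\psi_l(y_i)\}$ to $M_{l+1}$. These quantities are independent over the children and lie in $[0,LJA/N]$. By (12), their total mean is at least $M_l$.

By (7), the conditional probability that $M_{l+1}<(1-\xi)M_l$ is thus at most

$$\exp\Big(-\frac{\xi^2N\psi_k(y)}{4LJA}\Big)\le\exp\Big(-\frac{\xi^2N}{4L\Gamma}\Big)\le\frac\xi{4mD}.$$

Summing over $l$ proves the lemma. ∎

### E.2 One round of bootstrapping

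**Lemma 11.** *If the guides before a round $j<n$ have deficit at most $J$, then the guides after it have deficit at most $4m\max\{J/\Gamma,2\}$.*

***Proof.*** Level $m$ is immediate from $\psi_m\le h$. Fix $(y,k)$ with $k<m$, and put $A=\Gamma\psi_k(y)/J$. If $A<\tau$, then $\psi_k(y)\le(J/\Gamma)\tau$, which suffices.

Otherwise Lemma 10 applies. With probability at least $1-\xi/(4D)$, either some $F_l$ exceeds $A$ or $F_m\ge\psi_k(y)/2$. In both cases, the average in (5) is at least

$$b=\frac{\psi_k(y)}{(m+1)\max\{J/\Gamma,2\}} .$$

By (13), $b\le e^Dh(y)$. Lemma 9(ii) shows that the new guide at $(y,k)$ is at least $e^{-2\xi}b\ge b/2$. The claim follows from $2(m+1)\le4m$. ∎

### E.3 Proof of Proposition 3

We have $\Gamma\ge4mH^{1/n}\ge4m$. By Lemma 11 and induction, the deficit after $n-1$ rounds is at most

$$\max\{H(4m/\Gamma)^{n-1},\,8m\}\le J:=8mH^{1/n}.$$

Consider the final run, from $(x,0)$. By (14) and (15),

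$$\int\frac{\sum_l\mathbb EF_l}{f_r(x)}\,p_r(x)\,dx\le2(m+1)\le4m .$$

After excluding a further set of $x$ of probability at most $\delta$, we may assume that $\sum_l\mathbb EF_l\le4\tau/\xi$. With $A=16D\tau/\xi^2$, Markov's inequality then gives

$$\mathbb P\big(\max_lF_l>A\big)\le\frac\xi{4D}.$$

Since $\psi_0(x)\ge\tau/2$, the choice of $\Gamma$ ensures that $\tau\le A\le\Gamma\psi_0(x)/J$. Lemma 10 now yields

$$\mathbb P\big(F_m<(1-\delta)\psi_0(x)\big)\le\frac\xi{2D}.$$

By (13) and Lemma 9(ii),

$$e^{-U_n(x)}\ge e^{-2\xi}(1-\delta)(1-2\delta)f_r(x)\ge(1-5\delta)f_r(x)$$

outside a set of $p_r$-probability at most $2\delta$. This proves (16), and hence (4).

Because $m\ge ad$, we have $\log L=O(\ell)=O(\omega)$. Therefore $\log Q\le n^{-1}\log H+O(\omega)$, which is the stated cost bound. ∎

### E.4 Proof of Corollary 4

Take $\delta=10^{-4}$ in Propositions 2 and 3. Both schemes are accurate, since $18\delta/(1-e^{-0.1})<0.1$.

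(i) Here $\omega=O(\log d)$ and $n\omega=o(d)$. The term $n\log4$ and all error terms in Propositions 1–3 are therefore $o(d)$.

(ii) Proposition 1(a) gives $n\log(4Q)\ge(\Lambda-o(1))d$. For $n=\lceil d/\log d\rceil$, Proposition 2 gives $n\log Q=O(d)$, so $\log Q=O(\log d)$.

(iii) We have $d\Lambda\le\frac14\log d$ and $a\sqrt{d\omega}=O(\log d)$ for $n=1$. Proposition 3 therefore gives $\log Q=O(\log d)$. For oblivious schemes, Proposition 1(b) gives $n\log(4Q)\ge(\frac12-o(1))\sqrt{d\log d}$. ∎
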